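# The Price of Fixed Assignments in Preemptive Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy Rand-Gipp sends each job to a uniformly random machine and runs the Gittins index rule on every machine. Megow and Vredeveld proved that it is a 2-approximation for the expected total weighted completion time of independent, discretely distributed, preemptive jobs on identical machines. They suggested that its true ratio is smaller.

We show how much smaller it can be. Without release dates, the worst-case ratio over all numbers of machines is exactly $\rho^*\approx1.6508$, the root of $\rho(\rho-1)\ln\frac{\rho}{\rho-1}=1$. If the weights are also equal, it is exactly the golden ratio. No policy that fixes the machine assignment in advance improves on either constant, even if it is offline and randomized. With release dates, the ratio of Rand-Gipp is strictly larger but stays below 2: it lies between $1.695$ and $1.881$. The upper bounds come from a family of tight inequalities that interpolates between the two lower bounds on the optimum used in the original analysis.

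## 1 Introduction

A policy for stochastic jobs on parallel machines can react to its observations by reordering jobs and by moving them between machines. Without preemption, giving up the second option costs an unbounded factor [13]. With preemption it costs a factor of at most 2, by the analysis of Rand-Gipp in [5]. We determine this factor exactly for jobs that are released together, and we narrow it down for Rand-Gipp when jobs arrive over time.

**Problem definition.** We study $\mathrm P\,|\,r_j,pmtn\,|\,\mathbb E[\sum w_jC_j]$ in the model of [5]. There are $m$ identical machines. Job $j$ has a weight $w_j>0$, an integral release date $r_j\ge0$, and a random processing time $P_j$ with mean $p_j$. The $P_j$ are independent, and each takes finitely many positive integer values, the largest being $M_j$. A job occupies at most one machine at a time, and it may be interrupted and continued on any machine.

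Policies are non-anticipatory [7]: they know the distributions but learn $P_j$ only when $j$ finishes. We write $\mathbb E[\Pi]$ for the expected cost of a policy $\Pi$, and OPT for an optimal offline policy.

**Definition 1.** A *fixed-assignment policy* processes each job on a single machine, and its assignment of jobs to machines is independent of the processing times. The assignment may be random and may depend on the whole instance. On each machine, the policy may preempt and adapt freely.

**Previous work.** On one machine without release dates, the Gittins index priority policy Gipp is optimal [11, 15]. Megow and Vredeveld [5] derived three online 2-approximations from it; see also [6]. The analysis of the first, F-Gipp, is tight. For the single-machine policy Gen-Gipp and its parallel-machine extension Rand-Gipp, they expected better ratios. For deterministic jobs on one machine, Jamalabadi and Schwiegelshohn [3] report the ratio $1.2259$.

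For deterministic jobs without release dates, random assignment is a $3/2$-approximation; see [1, 9]. For stochastic jobs, Megow, Uetz, and Vredeveld [4] showed that fixed assignments can lose a factor of about $1.24$. Their jobs are identical and exponential, so this bound persists under preemption. For nonpreemptive policies, the loss grows linearly with the squared coefficient of variation [13]. Restricted reassignment for the makespan objective is studied in [8].

**Our contribution.** Let $\varphi=(1+\sqrt5)/2$. We prove the following bounds on the worst-case ratio of Rand-Gipp.

| Instances | Lower bound | Upper bound |
|---|---|---|
| no release dates, equal weights | $\varphi\approx 1.6180$ | $\varphi$ |
| no release dates | $\rho^*\approx1.6508$ | $\rho^*$ |
| release dates | $1.695$ | $1.881$ |
| release dates, exponential processing times | $1.695$ | $1.714$ |

The upper bounds hold for every $m$, whereas the lower bounds use large $m$. The first two lower bounds apply to all fixed-assignment policies. Thus, without release dates, an assignment that ignores all job data is already worst-case optimal. The exact ratio with release dates remains open.

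The analysis in [5] charges two terms to the optimum separately: the processing times of the jobs, and the cost on one fast machine. We show that the two cannot both be close to the optimum, and we find the best linear trade-off between them.

Several of our tools have precedents. The convex envelope in Section 2 is a form of Weber's prevailing charge [14], and the stopping cost is a form of Whittle's retirement problem [16]. Integration over rank thresholds is used in queueing by Scully, Grosof, and Harchol-Balter [10]. Rescaling a preemptive schedule to compare it with a relaxation is familiar from deterministic scheduling; see, e.g., [12]. Jobs that are usually negligible also drive the lower bounds in [8, 13].

Section 2 collects facts about ranks, and Section 3 bounds the optimum. Section 4 gives the exact results, and Section 5 treats release dates.

## 2 A convex description of Gittins quanta

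The *age* of a job is the amount of processing it has received. Put
$$S_j(y)=\Pr[P_j>y],\qquad I_j(y)=\mathbb E[\min\{P_j,y\}]=\int_0^yS_j .$$
The expected investment $I_j$ maps $[0,M_j]$ bijectively onto $[0,p_j]$. Define $H_j$ on $[0,p_j]$ by $H_j(I_j(y))=w_jS_j(y)$. It is a right-continuous step function that falls from $w_j$ to $0$. The *rank*, or Gittins index, of $j$ at age $y<M_j$ is
$$\max_{v<v'\le p_j}\frac{H_j(v)-H_j(v')}{v'-v},\qquad\text{where } v=I_j(y).$$

> **Algorithm 1: Rand-Gipp [5].** When a job is released, choose its machine uniformly and independently. Each machine always works on its released, unfinished job of highest current rank, with ties broken by job index.

Ranks increase between consecutive integer ages, so preemptions occur only at integer times. For $m=1$ and no release dates, the policy is Gipp.

Let $K_j$ be the lower convex envelope of $H_j$, extended by $0$ beyond $p_j$. Its maximal linear pieces on $[0,p_j]$ correspond to the *quanta* of $j$. For a quantum $a$ of $j$, written $a\in j$, let $\ell_a$ be the length of its piece and $-\gamma_a$ the slope. Then $\gamma_a>0$ is the rank at the start of $a$, the quantum takes expected time $\ell_a$, and $j$ finishes in it with probability $\gamma_a\ell_a/w_j$. We use one known fact: Gipp runs quanta without interruption, in non-increasing order of $\gamma_a$, skipping those of finished jobs [5, Section 2].

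For $s>0$, let $x_j(s)=\sum_{a\in j:\gamma_a>s}\ell_a$ and $X(s)=\sum_jx_j(s)$. For every locally integrable $h$,
$$\sum_{a\in j}\ell_a\int_0^{\gamma_a}h(s)\,ds=\int_0^\infty x_j(s)h(s)\,ds. \tag{1}$$
Integrating the slopes of $K_j$ gives
$$K_j(v)=\int_0^\infty(x_j(s)-v)^+\,ds,\qquad\text{and in particular}\quad\int_0^\infty x_j=w_j. \tag{2}$$
If $I_j(y)<x_j(s)$, then the rank at age $y$ exceeds $s$. To see this, take $v'=x_j(s)$, where $H_j$ and $K_j$ agree.

Finally, define the *stopping cost*
$$u_j(g,v)=\min_{v\le v'\le p_j}\big(H_j(v')+g(v'-v)\big).$$
For $v=0$ the minimum is attained at $v'=x_j(g)$. By (2),
$$u_j(g,0)=\int_0^gx_j(s)\,ds. \tag{3}$$

**Lemma 1.** *Run Gipp on two jobs $j,k$ available at time $0$. Their expected total weighted waiting time is*
$$D_{jk}=\int_0^\infty x_j(s)x_k(s)\,ds=\sum_{a\in j}\ell_a\,u_k(\gamma_a,0).$$

*Proof.* Suppose that $b\in k$ precedes $a\in j$, so $\gamma_b\ge\gamma_a$. By independence, the event that $j$ finishes in $a$ contributes $\gamma_a\ell_a\ell_b$ to the weighted time that $j$ waits for $b$. Summing over all pairs of quanta gives $\sum_{a,b}\min\{\gamma_a,\gamma_b\}\ell_a\ell_b=\int x_jx_k$. The second form follows from (1) and (3). □

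Now consider any policy of finite expected cost. Let $Y_j(t)$ be the age that $j$ would have at time $t$ if $P_j$ were replaced by $M_j$, with the other processing times and all random choices unchanged. Put $v_j(t)=I_j(Y_j(t))$. This function is $0$ up to time $r_j$ and then rises to $p_j$.

**Lemma 2.** *Condition on the random choices of the policy and on all processing times except $P_j$. Then:*

1. *$w_j\Pr[C_j>t]=H_j(v_j(t))$.*
2. *$w_jv_j'(t)\le H_j(v_j(t))$ for almost all $t$.*
3. *For measurable $W$, the expected time before $t$ spent on $j$ at ages $y$ with $I_j(y)\in W$ is $|W\cap[0,v_j(t)]|$.*

*Proof.* The conditioning determines $Y_j$ and does not affect the distribution of $P_j$. By non-anticipativity, the true age of $j$ is $\min\{P_j,Y_j(t)\}$. This gives the first claim. The second follows from $Y_j'\le1$. The time in the third has expectation $\int_0^{Y_j(t)}S_j(y)\mathbf 1[I_j(y)\in W]\,dy$; substitute $v=I_j(y)$. □

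## 3 A family of lower bounds on the optimum

Define
$$A=\sum_jw_jp_j,\qquad R=\sum_jw_jr_j,\qquad B=\frac1{2m}\int_0^\infty X(s)^2\,ds .$$
The two bounds used in [5] are $\mathbb E[\mathrm{OPT}]\ge A+R$ and $\mathbb E[\mathrm{OPT}]\ge\mathbb E[\text{Gipp}]/m$, where Gipp runs all jobs on one machine without release dates.

The quantity $B$ is essentially the second bound. Indeed, Lemma 1 gives $\mathbb E[\text{Gipp}]=A+\sum_{j<k}D_{jk}$, and $\int x_j^2\le w_jp_j$. Hence
$$\frac1m\sum_{j<k}D_{jk}\le B,\qquad 0\le\frac{\mathbb E[\text{Gipp}]}m-B\le\frac Am. \tag{4}$$

For $\sigma>1$, let
$$c(\sigma)=(\sigma-1)\ln\frac{\sigma}{\sigma-1}.$$
This function increases from $0$ to $1$, so $\rho^*$ is the unique solution of $\sigma c(\sigma)=1$. Given $\sigma$ and a policy $\Pi$, put
$$G_s(t)=\frac1m\sum_j\mathbb E\Big[\min\Big\{v_j(t),\frac{x_j(s)}\sigma\Big\}\Big],\qquad
\Xi=\sum_j\int_0^\infty x_j(s)\big(r_j-G_s(r_j)\big)\,ds .$$
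By Lemma 2(3), $mG_s(t)$ is the expected amount of a certain part of the work done by time $t$. Therefore $G_s(0)=0$, $0\le G_s'\le1$, and $\Xi\ge0$.

**Theorem 1.** *For every policy $\Pi$ of finite expected cost and every $\sigma>1$,*
$$\mathbb E[\Pi]\ \ge\ c(\sigma)A+\frac B\sigma+\Xi .$$

*Proof.* Fix a job and drop its index. Since $K$ is convex and vanishes from $p$ on, every $v<p$ satisfies
$$K(\sigma v)\le\frac{(p-\sigma v)^+}{p-v}K(v)\le\frac{(p-\sigma v)^+}{p-v}H(v).$$
Put $\chi(v)=1-(p-\sigma v)^+/(p-v)\ge0$. Lemma 2(2) gives
$$H(v(t))-K(\sigma v(t))\ \ge\ H(v(t))\,\chi(v(t))\ \ge\ w\,v'(t)\,\chi(v(t)).$$
Moreover,
$$\int_0^p\chi=p\Big(1-\int_0^{1/\sigma}\frac{1-\sigma z}{1-z}\,dz\Big)=p\,c(\sigma).$$
Integrate over $t$, take expectations, and sum over the jobs. By Lemma 2(1) and (2),
$$\mathbb E[\Pi]\ge c(\sigma)A+\int_0^\infty\!\!\int_0^\infty L_s(t)\,dt\,ds,$$
where
$$L_s(t)=\sum_j\mathbb E\big[(x_j(s)-\sigma v_j(t))^+\big]=X(s)-\sigma mG_s(t).$$

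Write $L_s=L_sG_s'+L_s(1-G_s')$. As $G_s$ rises from $0$ to $X(s)/(\sigma m)$, the first term integrates over $t$ to $X(s)^2/(2\sigma m)$. Since $L_s(t)\ge\sum_{j:r_j>t}x_j(s)$, the second integrates to at least $\sum_jx_j(s)(r_j-G_s(r_j))$. Integration over $s$ completes the proof. □

Letting $\sigma\downarrow1$ recovers the bound $B$, and letting $\sigma\to\infty$ recovers $A+R$. Section 4.2 shows that the inequality is asymptotically tight for every $\sigma$ in between.

## 4 A tight result without release dates

### 4.1 The guarantee of Rand-Gipp

**Theorem 2.** *If all release dates are $0$, Rand-Gipp is a $\rho^*$-approximation. If in addition all weights are equal, it is a $\varphi$-approximation.*

*Proof.* Two jobs share a machine with probability $1/m$. If they do, they are interleaved exactly as Gipp would interleave them alone. By Lemma 1 and (4),
$$\mathbb E[\text{Rand-Gipp}]=A+\frac1m\sum_{j<k}D_{jk}\le A+B .$$
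Theorem 1 with $\sigma=\rho^*$ gives $A+B\le\rho^*\,\mathbb E[\mathrm{OPT}]$.

Now let all weights be $1$, and put $L=A/m$. The function
$$F(v)=\int_0^\infty\big(X(s)/m-v\big)^+\,ds$$
is convex and decreasing on $[0,L]$, with $F(L)=0$ and $\int_0^LF=B/m$.

For any policy $\Pi$, let $\bar v(t)=\frac1m\sum_j\mathbb E[v_j(t)]$ and $n(t)=\frac1m\sum_j\Pr[C_j>t]$. Lemma 2, (2), and convexity of the positive part give $n\ge F(\bar v)$ and $\bar v'\le\min\{1,n\}$. Hence
$$n\ge\max\{1,n\}\,\bar v'\ge\max\{1,F(\bar v)\}\,\bar v',$$
and so $\mathbb E[\Pi]/m\ge\int_0^L\max\{1,F\}$. It remains to prove
$$\int_0^L\psi(F(v))\,dv\le0,\qquad\text{where }\psi(z)=1+z-\varphi\max\{1,z\}.$$

If $F(0)\le1$, then $\int_0^L F\le L/2$ by convexity, and the claim follows from $\varphi>3/2$. Otherwise choose $v_0$ with $F(v_0)=1$, and let $\hat F$ be the line through $(v_0,1)$ and $(L,0)$. To the left of $v_0$ we have $F\ge\hat F\ge1$, and to the right $F\le\hat F\le1$. Since $\psi$ increases on $[0,1]$ and decreases afterwards, $\psi(F)\le\psi(\hat F)$. With $\lambda=\hat F(0)$,
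$$\int_0^L\psi(\hat F)=\frac L{2\lambda}\big(2\lambda+\lambda^2-\varphi(1+\lambda^2)\big)=-\frac{L(\varphi-1)}{2\lambda}(\lambda-\varphi)^2\le0. \qquad\square$$

Randomization is not needed for these guarantees. Assigning each job $j$ in turn to a machine that minimizes the sum of $D_{jk}$ over the jobs $k$ already there also costs at most $A+B$.

### 4.2 A matching bound for all fixed-assignment policies

**Theorem 3.** *For every $\eta>0$ there is an instance without release dates on which every fixed-assignment policy costs at least $(\rho^*-\eta)\,\mathbb E[\mathrm{OPT}]$. With $\varphi$ in place of $\rho^*$, there is such an instance with unit weights.*

The construction follows the equality cases of Theorem 1. Jobs should be exponential, and all machines should stay busy up to a common moment. At that moment, every job should have received a $1/\sigma$ fraction of its expected work. Jobs that start later must therefore be shorter.

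**The profile.** Fix $\sigma>1$ and define $\kappa$ by $e^{-1/\kappa}=1-1/\sigma$, so that $c(\sigma)=(\sigma-1)/\kappa$. For an integer $N$ and $i=0,\dots,N-1$, let
$$t_i=i/N,\qquad d_i=1-t_i,\qquad\mu_i=\kappa d_i .$$
Choose $\nu_0,\dots,\nu_{N-1}>0$ successively so that
$$f(t)=\sum_{i:t_i\le t}\nu_i\,e^{-(t-t_i)/\mu_i}$$
equals $1$ at every $t_i$. Then $f\le1$ everywhere.

**Lemma 3.** *Let $J_k=\int_0^1(1-z)^ke^{-z/\kappa}\,dz$. As $N\to\infty$,*
$$\sum_i\nu_id_i^k\to\Lambda_k:=\frac1{kJ_{k-1}}\qquad(k\ge1).$$
*In particular, with $\alpha=\kappa\sigma/(2(\sigma-\kappa))$,*
$$\sum_i\nu_i\mu_i\to\sigma,\qquad\sum_i\nu_i\mu_i^2\to\alpha,\qquad\sum_i\nu_i\mu_i(t_i+\mu_i)\to c(\sigma)\alpha+\frac\sigma2 .$$

*Proof.* We have $1\ge f(1)=e^{-1/\kappa}\sum_i\nu_i$. The total decrease of $f$ is thus at most $e^{1/\kappa}$, so $\int_0^1(1-f)\le e^{1/\kappa}/N$. Substituting $t=t_i+d_iz$ in the $i$-th term gives
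$$\int_0^1(1-t)^{k-1}f(t)\,dt=J_{k-1}\sum_i\nu_id_i^k,$$
and the left side tends to $1/k$.

Next, $J_0=\kappa/\sigma$ and $J_k=\kappa(1-kJ_{k-1})$. This gives the limits $\sigma$ and $\alpha$. Since $t_i=1-\mu_i/\kappa$, the last sum tends to $\sigma+\alpha-\alpha/\kappa$. This equals $c(\sigma)\alpha+\sigma/2$ because $\alpha(\sigma-\kappa)/\kappa=\sigma/2$. □

**The instances.** Let $\varepsilon\in(0,1)$ and $\pi\in(0,1]$, and let $1/\delta$ be a multiple of $N$. Take $\lfloor(1-\varepsilon)m\nu_i/\pi\rfloor$ jobs of type $i$, each of weight $\mu_i$. Such a job is *active* with probability $\pi$. Its *ideal size* $P^\circ$ is exponential with mean $\mu_i$ if it is active, and $0$ otherwise. Its processing time is
$$P=\delta\min\{\lfloor P^\circ/\delta\rfloor+1,\ \delta^{-2}\}.$$
Measuring time in units of $\delta$ puts the instance in our discrete model.

We always take limits in the order $\delta\to0$, $m\to\infty$, $\varepsilon\to0$, $N\to\infty$. Lower bounds refer to lower limits, and upper bounds to upper limits.

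**Lemma 4.** *On these instances, let $W(t)$ be the total work unfinished at time $t$, whether released or not. Every policy satisfies*
$$\Big(1+\frac{\delta}{\min_i\mu_i}\Big)\,\mathbb E[\Pi]\ \ge\ \mathbb E\int_0^\infty W(t)\,dt .$$

*Proof.* Consider a job of type $i$ and an age $y<1/\delta$, and let $y_0=\delta\lfloor y/\delta\rfloor$. Then $P>y$ is equivalent to $P^\circ\ge y_0$, and $P-y\le P^\circ-y_0+\delta$. Memorylessness gives $\mathbb E[(P-y)^+]\le(\mu_i+\delta)\Pr[P>y]$, which is trivial for $y\ge1/\delta$. Apply this with $y=Y_j(t)$, which is independent of $P_j$. Then integrate over $t$ and sum over the jobs. □

**Lemma 5.** *Suppose that either $\pi=\varepsilon$ and all release dates are $0$, or $\pi=1$ and type $i$ is released at $t_i$. In the limit, $\mathbb E[\mathrm{OPT}]/m\le c(\sigma)\alpha+\sigma/2$.*

*Proof.* In the first case, begin by running every job for time $\delta$. In both cases, list-schedule the unfinished jobs without preemption in order of type, starting no job of type $i$ before $t_i$.

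As $\delta\to0$, the completion times of inactive jobs tend to $0$. Those of active jobs tend to their completion times in the same list schedule for the ideal sizes. Expectations converge by dominated convergence, so it suffices to analyze this ideal schedule.

Suppose each active job were started at the time $t_i$ of its type. The number of jobs running at a given grid point would be a sum of independent indicators. Its mean is at most $(1-\varepsilon)m$, because $f\le1$. By Chebyshev's inequality, all $N$ of these numbers are at most $m$, except with probability at most $N/(\varepsilon^2m)$. Outside this exceptional event, the list schedule does start every active job at its time $t_i$.

On the exceptional event, every job starts by time $1+\frac1m\sum_jP_j^\circ$. This variable has bounded second moment as $m\to\infty$, and the total weight is $O(m)$. By the Cauchy–Schwarz inequality, the additional cost is $o(m)$.

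The total cost is therefore at most $m\sum_i\nu_i\mu_i(t_i+\mu_i)+o(m)$. Lemma 3 completes the proof. □

*Proof of Theorem 3.* Take $\pi=\varepsilon$ and no release dates. Condition on the assignment, and let $Z_h$ be the total processing time on machine $h$. Every schedule for this assignment has $\int W\ge\frac12\sum_hZ_h^2$. By independence and the Cauchy–Schwarz inequality,
$$\sum_h\mathbb E[Z_h^2]\ge\sum_j\operatorname{Var}[P_j]+\frac1m\Big(\sum_jp_j\Big)^2 .$$
The right side does not depend on the assignment.

As $\delta\to0$, the mean and variance of a job of type $i$ tend to $\varepsilon\mu_i$ and $(2\varepsilon-\varepsilon^2)\mu_i^2$. By Lemma 4, after the first three limits, the best fixed-assignment policy has cost per machine at least
$$\sum_i\nu_i\mu_i^2+\frac12\Big(\sum_i\nu_i\mu_i\Big)^2 . \tag{5}$$
This tends to $\alpha+\sigma^2/2$. For $\sigma=\rho^*$ we have $c(\sigma)=1/\sigma$, so the limit is exactly $\rho^*$ times the bound in Lemma 5.

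For unit weights, use a single type with $\mu_0=1$ and $\nu_0=\varphi$. The derivation of (5) is unchanged and gives $\varphi+\varphi^2/2$. For comparison, run every job for time $\delta$ and list-schedule the rest without delay. While $k$ active jobs remain, the next completion takes expected time $1/\min\{k,m\}$. Thus $n$ active jobs cost $\sum_{k=1}^nk/\min\{k,m\}$ as $\delta\to0$. Since $n/m\to(1-\varepsilon)\varphi$ in $L^2$, the cost per machine tends to $(1+\varphi^2)/2$. Finally, $(2\varphi+\varphi^2)/(1+\varphi^2)=\varphi$. □

The weighted instances also show that Theorem 1 is tight for every $\sigma$. We have $A/m\to\alpha$. Lemma 4 applied to Gipp on one machine, together with (4), gives $B/m\ge\sigma^2/2$ in the limit. Hence $c(\sigma)A+B/\sigma$ meets the upper bound of Lemma 5.

## 5 Jobs with release dates

### 5.1 A guarantee below 2

**Theorem 4.** *For arbitrary release dates and every $m$, Rand-Gipp has performance guarantee*
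$$1+\frac1{1+e^{-2}}<1.881 .$$

We express the cost through the state in which each job finds its machine, and then show that the machine has made progress by that time.

Order the jobs by release date, breaking ties arbitrarily, and write $k\prec j$ if $k$ comes before $j$. Let $\hat v_k(t)$ be the function of Lemma 2 for Rand-Gipp. The symbols $v_k$, $G_s$ and $\Xi$ continue to refer to an arbitrary comparison policy $\Pi$. Define
$$U_j(g)=\sum_{k\prec j}\mathbb E\big[\mathbf 1[k\text{ is on machine }1]\;u_k(g,\hat v_k(r_j))\big],\qquad
V_j(g)=\frac1m\sum_{k\prec j}u_k(g,0).$$
The following formula has a deterministic analogue in [2, Lemma 5].

**Lemma 6.** *We have $\mathbb E[\text{Rand-Gipp}]=A+R+Q$, where $Q=\sum_j\sum_{a\in j}\ell_aU_j(\gamma_a)$. Moreover, $\sum_j\sum_{a\in j}\ell_aV_j(\gamma_a)\le B$.*

*Proof.* Between $r_j$ and $C_j$, the machine of $j$ never idles. The cost is therefore $A+R$ plus the weighted waiting that pairs of jobs on a common machine cause each other.

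For $k\prec j$, this waiting takes place after $r_j$. Condition on the assignment and on the history up to $r_j$, and suppose that $k$ is unfinished at age $y$. Deleting the periods spent on other jobs leaves the Gipp schedule of $j$ and the remainder of $k$. Conditioning on $P_k>y$ divides both probabilities and investments by $S_k(y)$. By Lemma 1, the pair thus contributes
$$\sum_{a\in j}\ell_a\,\frac{u_k(\gamma_a,I_k(y))}{S_k(y)} .$$

Now condition only on the assignment and the processing times other than $P_k$. This fixes $y=Y_k(r_j)$, and $k$ is unfinished at $r_j$ with probability $S_k(y)$, which cancels the denominator. If $S_k(y)=0$, the stopping cost is $0$ as well. The assignment of $j$ is independent of the schedule before $r_j$, and the machines are symmetric. This gives $Q$.

The second claim follows from Lemma 1 and (4). □

Let $T_s(t)$ be the expected time in $[0,t]$ that machine 1 of Rand-Gipp spends on jobs whose current rank exceeds $s$.

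**Lemma 7.** *For all $s>0$, we have $U_j(s)\le V_j(s)-s\,T_s(r_j)$.*

*Proof.* Fix a job and drop its index. Let $v_1<v_2$, and let $v'$ attain the minimum in $u(s,v_1)$. If $v'\ge v_2$, then $u(s,v_2)\le u(s,v_1)-s(v_2-v_1)$. Otherwise $u(s,v_2)\le H(v_2)\le H(v')\le u(s,v_1)$. So $u(s,\cdot)$ is non-increasing.

If the rank at $v_1$ exceeds $s$, then $u(s,v_1)<H(v_1)$ and hence $v'>v_1$. The first case then applies to all $v_2$ close to $v_1$, so the derivative at $v_1$ is at most $-s$ if it exists. A non-increasing function falls by at least the integral of the absolute value of its derivative. Therefore
$$u(s,v)\le u(s,0)-s\,\big|\{v_1<v:\text{the rank at }v_1\text{ exceeds }s\}\big| .$$
Apply this to each $k\prec j$ on machine 1, with $v=\hat v_k(r_j)$. These jobs include all those processed there before $r_j$, so Lemma 2(3) gives the claim. □

**Lemma 8.** *Let $\beta=1-1/e$. Then $T_s(t)\ge\beta\,G_s(t)$ for all $s$ and $t$.*

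*Proof.* Run $\Pi$ and Rand-Gipp on the same processing times, with the assignment drawn independently of $\Pi$. Call work on job $k$ *urgent* if it is done at an age $y$ with $I_k(y)<x_k(s)$. A job with urgent work left has rank above $s$. Let $O\subseteq[0,t]$ be the set of times at which $\Pi$ does urgent work on at least one job that Rand-Gipp assigns to machine 1.

We claim that machine 1 spends at least $|O|$ time in $[0,t]$ at ranks above $s$. Suppose that at time $\tau$ it has no released urgent work left. It has then completed all urgent work released to it so far, which amounts to at least $|O\cap[0,\tau]|$. Let $\tau_0$ be the supremum of such times in $[0,t]$, or $0$ if there are none. By continuity, the same bound holds at $\tau_0$. Throughout $(\tau_0,t]$ a job of rank above $s$ is available, so the machine runs such a job. This proves the claim.

Now condition on the schedule of $\Pi$. A time at which $\Pi$ does urgent work on $n\le m$ jobs belongs to $O$ with probability
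$$1-(1-1/m)^n\ \ge\ \frac nm\big(1-(1-1/m)^m\big)\ \ge\ \beta\,\frac nm,$$
where the first step uses concavity in $n$. By Lemma 2(3),
$$\mathbb E|O|\ge\frac\beta m\sum_k\mathbb E\big[\min\{v_k(t),x_k(s)\}\big]\ge\beta\, G_s(t). \qquad\square$$

*Proof of Theorem 4.* Choose
$$\sigma=\frac1{1-e^{-2}}\approx1.157,\qquad z=c(\sigma)=2(\sigma-1)\approx0.313 .$$
These values satisfy $\sigma\le2\beta$ and $\sigma z\le1-z^2$.

Fix $j$ and $g>0$. Abbreviate $U=U_j(g)$, $V=V_j(g)$ and $G_s=G_s(r_j)$, and let $\Gamma(s)=\int_s^gG_{s'}\,ds'$.

Only jobs $k\prec j$ contribute to $G_s$, so $\frac1m\sum_{k\prec j}x_k(s)\ge\sigma G_s$. By (3), it follows that $V_j(s)\le V-\sigma\Gamma(s)$ for $s\le g$. Also, $u_k(g,v)\le(g/s)\,u_k(s,v)$ because $H_k\ge0$. Lemmas 7 and 8 now give
$$U\ \le\ \frac gs\,U_j(s)\ \le\ \frac gs\big(V-\sigma\Gamma(s)\big)-\frac\sigma2\,g\,G_s\qquad(0<s\le g).$$
After multiplication by $2/(gs^2)$, this reads, for almost all $s$,
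$$\frac{2U}{gs^2}\le\frac{2V}{s^3}+\sigma\,\frac{d}{ds}\Big(\frac{\Gamma(s)}{s^2}\Big).$$
Put $h=1-z$. Integrating over $[hg,g]$ and multiplying by $h^2g^2$ yields
$$2h(1-h)\,U\le(1-h^2)\,V-\sigma\Gamma(hg).$$
Add the inequality $h^2U\le h^2V$, which follows from Lemma 7. Since $G_s\le r_j$, we obtain
$$(1-z^2)\,U\ \le\ V-\sigma\Gamma(hg)\ \le\ V-\sigma z\,g\,r_j+\sigma\int_0^g(r_j-G_s)\,ds .$$

Set $g=\gamma_a$, multiply by $\ell_a$, and sum over all $j$ and $a\in j$. By (1), Lemma 6, and Theorem 1,
$$(1-z^2)\,Q\ \le\ B-\sigma zR+\sigma\Xi\ \le\ \sigma\,\mathbb E[\Pi]-\sigma z(A+R).$$
Finally, use $A+R\le\mathbb E[\Pi]$ and $\sigma z\le1-z^2$:
$$A+R+Q\le\frac{\sigma\,\mathbb E[\Pi]+(1-z^2-\sigma z)(A+R)}{1-z^2}\le\Big(1+\frac\sigma{1+z}\Big)\mathbb E[\Pi].$$
The theorem follows because $\sigma/(1+z)=1/(2-1/\sigma)=1/(1+e^{-2})$. □

### 5.2 A bad instance

The guarantee $\rho^*$ does not extend to release dates. In the profile of Section 4.2, we can release each job just when the comparison policy starts it. This costs that policy nothing, but it leaves some machines of Rand-Gipp idle.

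**Theorem 5.** *There are instances with release dates on which $\mathbb E[\text{Rand-Gipp}]>1.695\,\mathbb E[\mathrm{OPT}]$. This holds both in the discrete model and for exponential processing times.*

*Proof.* Take $\kappa=1$ and $\pi=1$, and release type $i$ at $t_i$. Lemma 3 gives
$$\Lambda_1=\sigma=\frac e{e-1},\qquad\Lambda_2=\alpha=\frac e2,\qquad\Lambda_3=\frac e{3(e-2)},\qquad\Lambda_4=\frac e{8(3-e)} .$$
The bound of Lemma 5 equals $\sigma+\alpha-\alpha/\kappa=\Lambda_1$.

Let $Z$ be the total work assigned to machine 1, and let $Z(t)$ be the part released after $t$. The machine idles only when all its released work is done. The integral of its unfinished work is therefore
$$\frac{Z^2}2+\int_0^1\mathbf 1[\text{idle at }t]\,Z(t)\,dt. \tag{6}$$
This quantity is continuous in the processing times. By Lemma 4, it suffices to bound its expectation for the ideal sizes. This also covers the exponential case.

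In the limit, $\mathbb E[Z]\to\Lambda_1$ and $\operatorname{Var}[Z]\to2\Lambda_2$. The first term of (6) thus contributes $\Lambda_2+\Lambda_1^2/2$.

For the second term, fix $t<1$. Call job $j$ *open* if $r_j\le t<r_j+P_j^\circ$, and *closed* if $r_j+P_j^\circ\le t$. Machine 1 is idle at $t$ if it receives no open job and at most one closed job. As $m\to\infty$, these two counts converge to independent Poisson variables. The first has mean at most $f(t)\le1$. The second has mean
$$\lambda\le\int_0^t\sum_{i:t_i\le\tau}\frac{\nu_i}{d_i}\,e^{-(\tau-t_i)/d_i}\,d\tau\le\int_0^t\frac{f(\tau)}{1-\tau}\,d\tau\le\ln\frac1{1-t}.$$
Hence $(1+\lambda)e^{-\lambda}\ge1-(1-e^{-\lambda})^2\ge1-t^2$, and the limiting probability of idling is at least $(1-t^2)/e$.

Idling at $t$ is independent of $Z(t)$. By Fatou's lemma, the second term of (6) contributes at least
$$\lim_{N\to\infty}\frac1e\sum_i\nu_id_i\Big(t_i-\frac{t_i^3}3\Big)=\frac1e\Big(\frac23\Lambda_1-\Lambda_3+\frac13\Lambda_4\Big)>0.0718 .$$
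The limiting ratio exceeds $(1.3591+1.2513+0.0718)/1.5820>1.695$. □

Among instances with exponential jobs, this example is nearly the worst possible.

**Proposition 1.** *If all processing times are independent and exponential, Rand-Gipp is a $1.714$-approximation for arbitrary weights, release dates, and $m$.*

*Proof.* Here $H_j(v)=K_j(v)=w_j(1-v/p_j)$ on $[0,p_j]$, and each job is a single quantum of constant rank $w_j/p_j$. Define $Y_j$ by letting job $j$ never finish. Finite expected cost implies $v_j(t)\to p_j$ almost surely, so the proofs of Theorem 1 and Lemmas 1, 2, 6 and 8 apply unchanged.

Since $u_k(g,v)=\min\{g,w_k/p_k\}(p_k-v)$, Lemma 7 can be replaced by the identity
$$U_j(g)=V_j(g)-\int_0^gT_s(r_j)\,ds .$$
Lemmas 6 and 8 then give $Q\le B-\beta R+\beta\,\Xi$.

Choose $\sigma$ with $\sigma c(\sigma)=\beta$; numerically, $\sigma<1.3456$. As $\beta\le\sigma$, Theorem 1 gives $Q\le\sigma\,\mathbb E[\Pi]-\beta(A+R)$. Therefore
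$$A+R+Q\le(\sigma+1/e)\,\mathbb E[\Pi]<1.714\,\mathbb E[\Pi]. \qquad\square$$
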